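# PARTIAL UPDATING FOR QUADRATIC PROGRAMS WITH RANDOM LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luk and Pagano added a partial updating procedure to Chandrasekaran's method and tested it on discrete Laplacians with random right-hand sides. We bound what any monotone local procedure can save on such problems. The matrix is the Laplacian of a $d$-dimensional cubic grid with $n$ points. The loads are bounded, independent and identically distributed, with negative mean and a bounded density that is bounded below near zero. With probability tending to one, every monotone method with updates of fixed range solves $\Theta(\log n)$ matrix equations if $d=1$, and $\Theta(\sqrt{\log n})$ if $d\ge3$. The plane is exceptional: the number lies between constant multiples of $\sqrt{\log n\,\log\log n}$ and $\sqrt{\log n}\,\log\log n$. For $d\ge2$, updates of range $(\log n)^\gamma$ can lower the exponent $1/2$ if $\gamma>1/d$, and cannot if $\gamma<1/d$.

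## 1. Introduction

We consider the linear complementarity problem

$$\min_x\ \tfrac12\langle x,Ax\rangle-\langle x,b\rangle\quad\text{subject to}\quad x\ge0. \tag{1.1}$$

The variables are indexed by the grid $N=\{1,\dots,m\}^d$, and $n=m^d$. Vectors are extended by zero to $\mathbb Z^d$, and

$$(Ax)_j=2d\,x_j-\sigma_j(x),$$

where $\sigma_j(x)$ is the sum of $x$ over the $2d$ neighbors of $j$. The gradient is $g(x)=Ax-b$. We call the $b_j$ loads.

ASSUMPTION 1.1. The loads are independent and identically distributed, with $|b_j|\le\beta$ and mean $-\mu<0$. Their density is at most $\beta$ everywhere and at least $\rho>0$ on $[-1,1]$.

The first two test problems of Luk and Pagano [6] are the cases $d=1$ and $d=2$, with loads uniform on $(-12,8)$. They compared Chandrasekaran's method [2] (their Algorithm 2.1) with a variant that updates the newly released variables between solutions of matrix equations (their Algorithm 2.2). The following class contains both. Distances are measured in the maximum norm.

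DEFINITION 1.1. A *monotone method of range* $K$ keeps a set $P$ and a vector $x$, initially empty and zero. It has three operations.

(1) *Release.* Add $J=\{j\in N\setminus P\mid g_j(x)<0\}$ to $P$. If $J$ is nonempty, it becomes the current batch.

(2) *Update.* Change $x$ at points of $P$ within distance $K$ of the current batch, in any way that keeps $x\ge0$ and $g_P(x)\le0$.

(3) *Solve.* Set $x_P:=A_{PP}^{-1}b_P$.

The method begins with a release and performs a release directly after each solve. Otherwise it chooses its operations freely, with full knowledge of $b$, until $x$ is optimal. We let $T$ be the number of solves.

Algorithm 2.1 makes no updates. Algorithm 2.2 has range $0$ for every admissible updating matrix [6, Lemma 2.5 and Theorem 2.2].

Chandrasekaran's method is a case of the primal-dual active set method [3] and of Howard's algorithm [1], and the general bound on its iteration count is linear in $n$. For smooth obstacle problems, Papadopoulos and Hintermüller [7] observe that the count doubles with each mesh refinement, and they prove that variables leave the obstacle layer by layer. Todd's average-case analysis of Lemke's method [10] uses sign-invariant models, which exclude a fixed M-matrix. The tables in [6] report fewer than ten solves, and we know of no published bound that accounts for such small counts.

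We prove two theorems. Each holds with probability tending to one as $m\to\infty$, and the lower bounds hold for all methods simultaneously.

THEOREM 1.1. Fix $d$ and $K$. Under Assumption 1.1, every monotone method of range $K$ satisfies

(1) $c\log n\le T\le C\log n$, if $d=1$;

(2) $c\sqrt{\log n\,\log\log n}\le T\le C\sqrt{\log n}\,\log\log n$, if $d=2$;

(3) $c\sqrt{\log n}\le T\le C\sqrt{\log n}$, if $d\ge3$.

The upper bounds hold for every range.

THEOREM 1.2. Fix $d\ge2$ and $\gamma>0$, and let $K=\lfloor(\log n)^\gamma\rfloor$. Under Assumption 1.1:

(1) If $\gamma<1/d$, every monotone method of range $K$ has $T\ge c\sqrt{\log n/\log\log n}$.

(2) If $1/d<\gamma\le1$, some monotone method of range $K$ has $T\le C(\log n)^{(1+1/d-\gamma)/2}$.

Thus no choice of updating matrix saves more than a constant factor in solves when $d\ne2$, or more than a factor $O(\sqrt{\log\log n})$ when $d=2$. We do not determine the exact order in the plane.

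Several tools are borrowed. Lemma 2.1 collects standard monotonicity facts, found in [6] and in the theory of the divisible sandpile [5]. Lemma 2.4 is a change of variables of the kind used in smoothed analysis [8]. Lemma 3.1 is an energy argument of Saint-Venant type [11]. Our traps resemble the rare clearings that govern random walks among obstacles [9].

NOTATIONS.

(1) $\lambda\equiv\log n$, and $n$ is assumed large. Positive constants $c,C$ may change from line to line. They depend only on $d$, the load distribution, and the fixed $K$ or $\gamma$.

(2) $G_U\equiv A_{UU}^{-1}$, extended by zeros, and $x(U)\equiv G_Ub$. The $j$-th unit vector is $\delta_j$.

(3) $x^U$ solves (1.1) with the variables outside $U$ fixed at zero, and $P^U$ is its support. We write $x^*\equiv x^N$ and $P^*\equiv P^N$. The optimality conditions give $x^U=x(P^U)$ and $2d\,x^U_j=\max\{0,\,b_j+\sigma_j(x^U)\}$ for $j\in U$.

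(4) The *walk* is the random walk on $\mathbb Z^d$ with transition matrix $Q\equiv I-A/(4d)$. The entries of $Q^t$ are at most $C(1+t)^{-d/2}$ [4, Chapter 2], and $4d\,G_U=\sum_{t\ge0}(Q_{UU})^t$.

## 2. Problem with Random Loads

In this section, we collect the properties of the solution that both bounds require.

LEMMA 2.1.

(1) If $z\ge0$ and $Az\ge f$ on $U$, then $z\ge G_Vf$ for all $V\subseteq U$. Hence $x^U\ge x(V)$, and $x^U$ increases with $U$ and with $b$. If $x(U)\ge0$, then $x(U)=x^U$.

(2) If $z\ge0$, $Az\ge0$ on $X$, and $j\notin X$ is adjacent to $j'\in X$, then $z\ge z_jG_X\delta_{j'}$.

(3) Every monotone method has $0\le x\le x(P)\le x^*$ and $P\subseteq P^*$.

(4) Let $T(U)$ be the number of solves of Algorithm 2.1 on $U$. If the supports $P^U$ of some family of sets $U\subseteq N$ cover $P^*$, then every monotone method has $T\le\max_UT(U)$.

*Proof.* (1), (2) We have $A_{VV}z_V\ge f_V$ and $A_{XX}z_X\ge z_j\delta_{j'}$, respectively. The inverses are nonnegative.

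(3) All operations preserve $x\ge0$ and $g_P(x)\le0$, and $x(P)-x=-G_Pg(x)$. A released $j$ has $0<b_j+\sigma_j(x)\le b_j+\sigma_j(x^*)$.

(4) Let $P_k$ be the set in the $k$-th solve of Algorithm 2.1 on $U$. The initial release covers $P_1$. If a solve uses $P\supseteq P_k$, then $x(P)=x^P\ge x(P_k)$, so the next release covers $P_{k+1}\setminus P$. By induction, solve number $\max_UT(U)$, if it occurs, uses $P^*$. □

LEMMA 2.2. Let $U\subseteq N$ and $|U|\ge2$. With probability at least $1-1/|U|$,

$$G_{P^U}\mathbf 1\le C_0(\log|U|)^{2/d},$$

where $C_0$ is a constant.

*Proof.* Extend the loads independently to $\mathbb Z^d$, and put $f=b+\mu/2$. Hoeffding's inequality shows that $(Q^kf)_j>0$ has probability at most $\exp(-ck^{d/2})$. Take $k=\lceil C(\log|U|)^{2/d}\rceil$, so that $Q^kf\le0$ on $U$ with the stated probability. The vector

$$z=\frac{k\beta}{2d}+\frac1{4d}\sum_{t<k}Q^tf$$

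satisfies $0\le z\le k\beta/d$, and $Az=f-Q^kf\ge f$ on $U$. Therefore

$$z\ge G_{P^U}f=x^U+\tfrac\mu2G_{P^U}\mathbf 1.\qquad □$$

Put $\tau=C_0\lambda^{2/d}$. We call $b$ *regular* if $G_{P^*}\mathbf1\le\tau$. This has probability at least $1-1/n$, and it implies $x^*\le\beta\tau$.

LEMMA 2.3. Suppose that $b$ is regular.

(1) From any starting point, the walk stays in $P^*$ for $t$ steps with probability at most $2^{-\lfloor t/\lceil8d\tau\rceil\rfloor}$. It travels a distance $D$ before leaving $P^*$ with probability at most $Ce^{-cD/\sqrt\tau}$.

(2) Let $d\ge2$, $R=\lceil\lambda^2\rceil$ and $B\subseteq N$. If $j$ is at distance at least $R/2$ from $N\setminus B$, then $0\le x^*_j-x^B_j\le n^{-3}$.

*Proof.* (1) The expected exit time is at most $4d\tau$ from every point. Markov's inequality and the Markov property give the first bound. By the Azuma–Hoeffding inequality, the walk travels a distance $D$ within $t$ steps with probability at most $2d\,e^{-D^2/(2t)}$. Take $t=\lceil D\sqrt\tau\rceil$.

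(2) The vector $z=x^*-x^B$ lies between $0$ and $\beta\tau$, vanishes off $P^*$, and has $Az\le0$ on $P^*\cap B$. Thus $z_j$ is at most $\beta\tau$ times the probability that the walk reaches $P^*\setminus B$ before leaving $P^*$. Apply (1). □

The next lemma says that several small positive components are unlikely to occur together.

LEMMA 2.4. Let $S\subseteq U\subseteq N$, and fix numbers $a_j>0$. Then

$$\Pr\big(0<x^U_j\le a_j\text{ for all }j\in S\big)\le\prod_{j\in S}2d\beta a_j.$$

*Proof.* Fix the loads outside $S$. The vector $\xi=x^U_S$ determines the rest of $x^U$, which solves the problem on $U\setminus S$ with boundary values $\xi$. Let $V(\xi)$ be the support of that solution. If $\xi>0$ and $V=V(\xi)$, then

$$b_S=(A_{SS}-A_{SV}A_{VV}^{-1}A_{VS})\,\xi+A_{SV}A_{VV}^{-1}b_V.$$

The Schur complement is positive definite with diagonal entries at most $2d$, so its determinant is at most $(2d)^{|S|}$. The sets $\{\xi\mid V(\xi)=V\}$ partition the box $\prod(0,a_j]$. Hence $b_S$ must lie in a set of volume at most $\prod2da_j$. □

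## 3. Upper Bounds

In this section, we prove the upper bounds of Theorem 1.1. We assume that $b$ is regular.

Let $d=1$. A component $U$ of $P^*$ is an interval, and $\max G_U\mathbf1\ge|U|^2/8$. Thus $T(U)\le|U|\le\sqrt{8\tau}\le C\lambda$, and Lemma 2.1(4) applies.

Now let $d\ge2$, and let $B_i$ consist of the points of $N$ within distance $R$ of $i$. If $i\in P^*\setminus P^{B_i}$, then $0<x_i^*\le n^{-3}$. By Lemma 2.4, this happens for some $i$ with probability $O(n^{-2})$. Apart from this event, $T\le\max_iT(B_i)$.

Fix $B=B_i$ and $M=|B|\le\lambda^C$. Run Algorithm 2.1 on $B$, with sets $P_k$ and iterates $x^k=x(P_k)$, where $P_0=\emptyset$. Define

$$r^k=x^B-x^k,\qquad E_k=\langle r^k,Ar^k\rangle,\qquad \kappa(S)=\max_{j\in S}\sum_{j'\in S}(G_{P^*})_{jj'}.$$

Let $S\subseteq P^*$, let $r$ be supported in $P^*$, and let $\bar r$ equal $r$ on $S$ and zero elsewhere. The Cauchy–Schwarz inequality gives

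$$\|\bar r\|^4=\langle\bar r,r\rangle^2\le\langle\bar r,G_{P^*}\bar r\rangle\langle r,Ar\rangle\le\kappa(S)\|\bar r\|^2\langle r,Ar\rangle.$$

Hence

$$\sum_{j\in S}r_j^2\le\kappa(S)\langle r,Ar\rangle. \tag{3.1}$$

Regularity gives $\kappa(S)\le\tau$. By Notation (4) and Lemma 2.3(1),

$$\kappa(S)\le\sum_{t\ge0}\min\big\{C|S|(1+t)^{-d/2},\ 2^{-\lfloor t/\lceil8d\tau\rceil\rfloor}\big\}.$$

Split the sum at $t=\tau^2$ if $d=2$, and at $t=|S|^{2/d}$ if $d\ge3$. We obtain

$$\kappa(S)\le C|S|\log\lambda\quad(d=2),\qquad\kappa(S)\le C|S|^{2/d}\quad(d\ge3). \tag{3.2}$$

LEMMA 3.1. Let $k<l$ and $S=P_l\setminus P_k$. Then $\sum_{t=k}^{l-1}E_t\le2\sqrt{d\,\kappa(S)}\,E_k$.

*Proof.* Let $e^t$ equal $-g(x^t)$ on $P_{t+1}\setminus P_t$ and zero elsewhere. The vector $r^t$ is nonnegative and supported in $P^B$. On that set, $Ar^t=-g(x^t)\le e^t$. Thus

$$E_t\le\langle r^t,e^t\rangle=\langle x^B,e^t\rangle.$$

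The step $x^{t+1}-x^t=G_{P_{t+1}}e^t$ is $A$-orthogonal to $r^{t+1}$. The eigenvalues of $A$ are at most $4d$, so

$$E_t-E_{t+1}=\langle e^t,G_{P_{t+1}}e^t\rangle\ge\|e^t\|^2/(4d).$$

The vectors $e^t$ have disjoint supports in $S$, and $x^B=r^k$ on $S$. Hence

$$\sum_{t=k}^{l-1}E_t\le\Big(\sum_{j\in S}(r^k_j)^2\Big)^{1/2}(4dE_k)^{1/2}.$$

Apply (3.1). □

We divide the run into stages. Let $k_0=0$. While $E_{k_q}>0$, let $k_{q+1}$ be the first $k$ with $E_k\le E_{k_q}/4$. Stage $q$ releases the nonempty set $S_q=P_{k_{q+1}}\setminus P_{k_q}$. Lemma 3.1 gives

$$k_{q+1}-k_q\le8\sqrt{d\,\kappa(S_q)}. \tag{3.3}$$

So a long stage must release many variables. The next lemma limits their number.

LEMMA 3.2. There is a $q_0\le C\log\lambda$ for which the probability that $b$ is regular and $\sum_{q\ge q_0}q|S_q|>6\lambda$ is $O(n^{-2})$.

*Proof.* We have $E_0=\langle x^B,b\rangle\le M\beta^2\tau$. For $j\in S_q$, inequality (3.1) gives

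$$0<x_j^B=r_j^{k_q}\le\alpha2^{-q},\qquad\alpha=\beta\tau\sqrt M.$$

Apply Lemma 2.4 to every set $S\subseteq B$ with labels $q_j\ge q_0$ whose sum exceeds $6\lambda$. The total probability is at most

$$\sum_{S,(q_j)}\ \prod_{j\in S}2d\beta\alpha2^{-q_j}\le2^{-3\lambda}\Big(1+2d\beta\alpha\sum_{q\ge q_0}2^{-q/2}\Big)^M.$$

A suitable $q_0\le C\log\lambda$ makes the bracket at most $1+1/M$. Finally, $2^{-3\lambda}\le n^{-2}$. □

With probability $1-O(1/n)$, then, $b$ is regular and $\sum_{q\ge q_0}q|S_q|\le6\lambda$ in all $n$ sets $B_i$. Since each $S_q$ is nonempty, the last stage has index $q_1\le C\sqrt\lambda$.

The first $q_0$ stages take at most $Cq_0\sqrt\tau\le C\lambda^{1/d}\log\lambda$ solves. For the others we use (3.2), (3.3) and Hölder's inequality. If $d\ge3$, they take at most

$$C\sum_{q\ge q_0}|S_q|^{1/d}\le C(6\lambda)^{1/d}\Big(\sum_{q=1}^{q_1}q^{-1/(d-1)}\Big)^{(d-1)/d}\le C\lambda^{1/d}q_1^{(d-2)/d}\le C\sqrt\lambda$$

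solves. If $d=2$, they take at most

$$C\sum_{q\ge q_0}\sqrt{|S_q|\log\lambda}\le C\sqrt{\lambda\log\lambda}\,\Big(\sum_{q=1}^{q_1}\frac1q\Big)^{1/2}\le C\sqrt\lambda\,\log\lambda.$$

This proves the upper bounds.

## 4. Lower Bounds

In this section, we let $d\ge2$ and reduce the lower bounds to a geometric construction.

DEFINITION 4.1. A *trap* consists of a finite connected set $\Gamma\subset\mathbb Z^d$, disjoint nonempty *gates* $H_1,\dots,H_p\subset\Gamma$, and a *source* $j_0\in\Gamma$ outside the gates. We require one of two conditions:

(a) any two gates are at distance at least $K+2$; or

(b) each gate is a single point, and consecutive gates are at distance at least $K+2$.

Let $\Gamma_{-1}=\emptyset$, and let $\Gamma_h=\Gamma\setminus(H_{h+1}\cup\dots\cup H_p)$ for $0\le h\le p$. Put $u^0=G_{\Gamma_0}\delta_{j_0}$. For $h\ge1$, put

$$\omega_j^h=\sigma_j(u^{h-1})\quad(j\in H_h),\qquad u^h=G_{\Gamma_h}\omega^h,$$

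with $\omega^h=0$ off $H_h$. Suppose that $\omega^h\ge\eta_h$ on $H_h$, where $0<\eta_h\le1$. Let $W$ be the set of points within distance $K+2+\lceil\log\lambda\rceil$ of $\Gamma$. The *cost* of the trap is

$$|W|+|\Gamma|\log|\Gamma|+\sum_h|H_h|\log(1/\eta_h).$$

Put $\varepsilon=1/(16d|\Gamma|^2)$. The loads on $\Gamma$ are *tuned* if $\varepsilon\le b_j\le2\varepsilon$ on $\Gamma_0$ and

$$-\frac{\varepsilon\eta_h}{2p}\le b_j+\sigma_j(x(\Gamma_{h-2}))\le0\qquad(j\in H_h,\ 1\le h\le p). \tag{4.1}$$

LEMMA 4.1.

(1) For tuned loads, the vectors $x(\Gamma_h)$ are nonnegative and nondecreasing in $h$, and $0<x(\Gamma)\le1/(8d)$ on $\Gamma$.

(2) The loads are tuned with probability at least $(\rho\varepsilon)^{|\Gamma|}\prod_h(\eta_h/2p)^{|H_h|}$.

*Proof.* (1) We show by induction that

$$x(\Gamma_h)-x(\Gamma_{h-1})\ge\varepsilon\Big(1-\frac h{2p}\Big)u^h.$$

This is clear for $h=0$. For $h\ge1$, the left side is $G_{\Gamma_h}e$, where $e$ is supported in $H_h$ and $e_j=b_j+\sigma_j(x(\Gamma_{h-1}))$. By (4.1) and the induction hypothesis,

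$$e_j\ge\varepsilon\Big(1-\frac{h-1}{2p}\Big)\omega_j^h-\frac{\varepsilon\eta_h}{2p}\ge\varepsilon\Big(1-\frac h{2p}\Big)\omega_j^h>0.$$

This proves the claim. It also proves positivity on the gates, while positivity on $\Gamma_0$ follows from the positive loads there.

The set $\Gamma$ lies in at most $|\Gamma|$ consecutive coordinate layers. Comparison with a parabola in that coordinate gives $G_\Gamma\mathbf1\le|\Gamma|^2$. All loads on $\Gamma$ are at most $2\varepsilon$, so $x(\Gamma_h)\le1/(8d)$ for every $h$.

(2) Reveal the loads on $\Gamma_0,H_1,H_2,\dots$ in order. Each must fall in an interval determined by the earlier ones. If those are tuned, the proof of (1) shows that the interval lies in $[-1,1]$. □

We call $\Gamma\subseteq N$ *isolated* if no point of $P^*\setminus\Gamma$ is within distance $K+1$ of it.

LEMMA 4.2. If an isolated trap has tuned loads, then every monotone method of range $K$ has $T\ge p-1$.

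*Proof.* The initial release takes all of $\Gamma_0$ and no gate point. Define the *front* as the largest $h$ such that $P$ meets $H_h$, or $0$ if there is none. Since $x^*\ge x(\Gamma)>0$ on $\Gamma$, the front must reach $p$.

While the front is $h$, isolation and Lemma 2.1 give $x\le x(\Gamma_h)$ on $\Gamma$ and at its neighbors. By (4.1), no point of $H_{h+2}\cup\dots\cup H_p$ can then be released. So the front advances by single steps.

Consider the release that moves it to $h$, where $1\le h<p$. At that moment $x\le x(\Gamma_{h-1})$ on $\Gamma$. As long as the front is $h$, the current batch meets $\Gamma$ only in $H_1\cup\dots\cup H_h$, and in case (b) only in $H_h$. The rest of the batch is more than $K+1$ away from $\Gamma$. Hence no update changes $x$ at a neighbor of $H_{h+1}$. By (4.1), the front cannot advance again until a solve is made. □

THEOREM 4.1. There is a constant $c_0>0$, depending only on $d$ and the load distribution, with the following property. Suppose that for each large $n$ there is a trap with $p$ gates and cost at most $c_0\lambda$. Then, with probability tending to one, every monotone method of range $K$ has $T\ge p-1$.

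*Proof.* Choose at least $n/\lambda^C$ disjoint cubes of radius $R$ in $N$. In each cube $B$, place a translate of the trap with its source at the center. We may take $c_0\le1$, so that $W$ has diameter at most $\lambda$.

Let $x'=x^{B\setminus\Gamma}$. Call $B$ *successful* if the loads on $\Gamma$ are tuned, the loads on $W\setminus\Gamma$ are at most $-1/2$, and $x'\le C_1\log\lambda$.

For a suitable constant $C_1$, Lemma 2.2 shows that the third condition has probability at least $1/2$. This remains true given the second, because that conditioning lowers the loads stochastically and $x'$ increases with the loads. The first condition is independent of the other two. By Lemma 4.1(2), the probability of success is at least $\frac12e^{-Cc_0\lambda}$, which exceeds $n^{-1/2}$ for small $c_0$. The cubes are independent. With probability tending to one, some cube $B$ is successful and $b$ is regular.

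We claim that $x'=0$ within distance $K+2$ of $\Gamma$. Suppose that $x'_i>0$ at such a point, and let $t=\lceil\log\lambda\rceil$. Put

$$f_j=x'_j-\|j-i\|_2^2/(4d).$$

Then $Af\le0$ on the set $V$ of points where $x'>0$ whose distance from $i$ is less than $t$. By the maximum principle, some $j\notin V$ adjacent to $V$ has $f_j\ge f_i>0$. This $j$ is at distance $t$ from $i$. Hence $x'_j>t^2/(4d)>C_1\log\lambda$, a contradiction.

For $j\notin\Gamma$ within distance $K+1$ of $\Gamma$, we now have

$$b_j+\sigma_j(x'+x(\Gamma))\le-\tfrac12+\tfrac14.$$

The optimality conditions at the other points of $B$ are inherited from $x'$ and $x(\Gamma)$. Thus $x^B=x'+x(\Gamma)$. Lemma 2.3(2) gives $b_j+\sigma_j(x^*)<0$ at the same points $j$. Hence $\Gamma$ is isolated, and Lemma 4.2 applies. □

## 5. Examples

We give three traps and a separate construction for $d=1$. Two of the traps use an estimate for long boxes. A *layer* is a set on which the first coordinate is constant.

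LEMMA 5.1. Let $d\ge2$, $w\ge2$ and $X=\{1,\dots,\ell\}\times\{1,\dots,w\}^{d-1}$. There is a constant $C_2$ such that, if $\ell\ge C_2w\log w$, every entry of $G_X$ joining the first layer to the last is at least $e^{-C\ell/w}$.

*Proof.* Let $\phi_\nu$ be the orthonormal eigenvectors of the Laplacian on the cross-section, which are products of sines. Write the eigenvalues as $2\cosh\theta_\nu-2$, with $\theta_1$ the smallest. Separation of variables shows that the entry joining $(1,y)$ to $(\ell,y')$ is

$$\sum_\nu\phi_\nu(y)\phi_\nu(y')\frac{\sinh\theta_\nu}{\sinh((\ell+1)\theta_\nu)}.$$

The fraction lies between $(1-e^{-2\theta_\nu})e^{-\ell\theta_\nu}$ and $e^{-\ell\theta_\nu}$. The one-dimensional eigenvalues $2-2\cos(k\pi/(w+1))$ give $c/w\le\theta_1\le C/w$, and $\theta_\nu\ge\theta_1+c/w$ for $\nu\ne1$. Also $\phi_1\ge w^{-C}$.

The first term is therefore at least $w^{-C}e^{-\ell\theta_1}$. The others have total absolute value at most $w^{d-1}e^{-\ell\theta_1-c\ell/w}$, which is less than half of the first if $C_2$ is large. □

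In the first three examples, $K$ is fixed and $s=K+2$.

EXAMPLE 1 (a segment, $d\ge3$). Let $\Gamma$ consist of the points $1,\dots,ps$ on a coordinate axis. Take $H_h=\{hs\}$ and $j_0=s-1$.

We have $\omega^1_s\ge1/(2d)$ and $u^h_{hs}\ge\omega_{hs}^h/(2d)$. Along the segment to the next gate, $u^h$ loses at most a factor $2d$ per point. So we may take $\eta_h=(2d)^{-sh}$. The cost is at most $Cp^2+Cp(\log\lambda)^d$, and Theorem 4.1 applies with $p=\lfloor c\sqrt\lambda\rfloor$. This completes Theorem 1.1(3).

EXAMPLE 2 (a horn, $d=2$). Let

$$L=\lfloor c\sqrt{\lambda/\log\lambda}\rfloor,\qquad a_1=\lfloor\tfrac12\log_2L\rfloor,\qquad w_a=\lfloor2^{-a}L/\log^2L\rfloor.$$

Let $\Gamma$ be the union of the rectangles

$$X_a=\{aL+1,\dots,(a+1)L\}\times\{1,\dots,w_a\},\qquad0\le a\le a_1.$$

The source is $(1,1)$. The gates, from left to right, are every $s$-th layer of $X_1\cup\dots\cup X_{a_1}$. Thus $p\ge\lfloor a_1L/s\rfloor$.

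Let $U_h$ be the part of $\Gamma$ to the left of $H_h$. Each gate separates $\Gamma$, so $u^{h-1}$ is supported in $U_h$. The contributions $\pm\omega^{h'}$ cancel on each earlier gate, which gives

$$z:=u^0+\dots+u^{h-1}=G_{U_h}\delta_{j_0}.$$

Only the last summand is nonzero next to $H_h$. Hence $\omega_j^h=\sigma_j(z)$ for $j\in H_h$.

Suppose that $H_h\subset X_a$. The set $U_h$ contains the rectangles $X_0,\dots,X_{a-2}$, if any, followed by a rectangle of width $w_a$ that ends just before $H_h$ and has length between $L$ and $2L$. Apply Lemmas 2.1(2) and 5.1 to these rectangles in turn. For $j\in H_h$, we get

$$\omega_j^h\ge\exp\Big(-C\sum_{a'\le a}L/w_{a'}\Big)\ge\exp(-CL/w_a)=:\eta_h.$$

The rectangle $X_a$ has at most $Lw_a$ gate points, so it contributes at most $CL^2$ to the last term of the cost. The other two terms are $O(L^2)$. The cost is therefore at most $CL^2\log L$, which is at most $c_0\lambda$ if the constant in $L$ is small. Since $p\ge c\sqrt{\lambda\log\lambda}$, this completes Theorem 1.1(2).

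EXAMPLE 3 (an interval, $d=1$). Consider a translate of $U=\{-a,\dots,a\}$, where $a=9ps$. Call the points $hs$ with $|h|\le p$ gates. Require the loads to lie

- in $[-1,-1/2]$ at the gates,
- in $(0,1/(2s)]$ at the other points with $|j|<ps$,
- in $[1/2,1]$ at the points with $|j|>ps$.

This has probability at least $e^{-Cp}$. For $p=\lfloor c\lambda\rfloor$ with $c$ small, it occurs in one of $\lfloor n/|U|\rfloor$ disjoint translates with probability tending to one.

Since $(G_U)_{0j}=(a+1-|j|)/2$, we have

$$x_0^*\ge x(U)_0\ge16p^2s^2-15p^2s>0.$$

So the central gate must be released.

Between two consecutive unreleased gates, $x\le x(P)<1/4$ at both end points. A gate therefore cannot be released while both neighboring gates are unreleased. Hence the least $|h|$ among released gates takes the values $p,p-1,\dots,0$ in turn.

At the moment it drops to $f\ge1$, we have $x<1/4$ at the neighbors of all gates with $|h|<f$. Until it drops again, the current batch has no point with $|j|<fs$, because the points with positive loads were released at the start. Updates thus affect only points with $|j|\ge(f-1)s+2$, and they leave those neighbors unchanged. A solve is needed before the next drop. Hence $T\ge p$, which completes Theorem 1.1(1).

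EXAMPLE 4 (a shuttle, $d\ge2$). Let $K=\lfloor\lambda^\gamma\rfloor$ with $\gamma<1/d$. Enlarging the range only enlarges the class of methods, so assume $\gamma\ge3/(4d)$. Put $w=K+2$ and $\ell=\lceil C_2w\log w\rceil$, and let

$$\Gamma=\{1,\dots,\ell+2w\}\times\{1,\dots,w\}^{d-1}.$$

Take $p=\lfloor c\sqrt{\lambda/\log\lambda}\rfloor\le w^d$ single points as gates, alternately from the first $w$ layers and the last $w$ layers. At each end, use up one layer at a time, starting from the innermost. Condition (b) holds. The source is the neighbor of $H_1$ toward the middle, so $\omega^1\ge1/(2d)$ on $H_1$.

The layers strictly between $H_h$ and $H_{h+1}$ form a box in $\Gamma_h$, of length between $\ell$ and $\ell+2w$. The two gates are adjacent to its opposite end layers. Also $u^h\ge\omega^h/(2d)$ on $H_h$. By Lemmas 2.1(2) and 5.1, the value of $\omega$ decreases by at most a factor $\lambda^C$ from one gate to the next. We may take $\eta_h=\lambda^{-Ch}$.

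The cost is at most $Cw^d\log^2\lambda+Cp^2\log\lambda$. The first term is $o(\lambda)$, and the second is at most $c_0\lambda/2$ if the constant in $p$ is small. This proves Theorem 1.2(1).

## 6. Updating with Long Range

In this section, we prove Theorem 1.2(2). Its purpose is to show that the threshold $1/d$ is exact. The early updates of the method below are as expensive as solves.

ALGORITHM 6.1. Perform a release. Repeat until $x$ is optimal:

1. Repeat until a release is empty:

   (a) Let $V$ be the set of points of $P$ within distance $K$ of the current batch.

   (b) Update $x:=x-G_Vg(x)$, and perform a release.

2. Solve, and perform a release.

The update makes $g_V$ zero and does not raise $g$ elsewhere, so this is a monotone method of range $K$. *Cycle* $k$ is the part of the run between solves $k-1$ and $k$, with cycle 1 starting at the beginning. Let $Y_k$ be the set it releases. This set is nonempty for $k\le T$.

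LEMMA 6.1. Suppose that $b$ is regular. For $i\in Y_{k+1}$,

$$x_i^*\le C\tau\,e^{-cK/\sqrt\tau}\sum_{j\in Y_k}x_j^*\,e^{-c\|i-j\|_\infty/\sqrt\tau}.$$

*Proof.* Let $f$ equal $-g(x)$ on $P$ and zero elsewhere. It vanishes at the start of a cycle. Releasing $j$ adds to it a mass $b_j+\sigma_j(x)\le2d\,x_j^*$ at $j$. An update moves the mass in $V$ according to the exit distribution of the walk from $V$, and discards whatever lands outside $P$.

Thus the mass added at $j$ follows a walk, run to a succession of stopping times, and it survives only if that walk stays in $P^*$. The first update after the release of $j$ carries all of its surviving mass to a distance greater than $K$ from $j$.

At the end of cycle $k$, we have $g(x)\ge0$ on $N\setminus P$. Hence $A(x^*-x)\le f$ on $P^*$. Since $x_i=0$, this gives $x_i^*\le(G_{P^*}f)_i$.

The entry $(G_{P^*})_{ij'}$ is at most $\tau$ times the probability that the walk from $j'$ hits $i$ before leaving $P^*$. By the strong Markov property, the contribution of $j\in Y_k$ is therefore at most $2d\tau x_j^*$ times the probability that the walk from $j$ travels a distance $\max\{K,\|i-j\|_\infty\}$ before leaving $P^*$. Apply Lemma 2.3(1), and bound the maximum below by the average. □

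Let $\pi$ be the probability distribution on $\mathbb Z^d$ proportional to $e^{-c\|v\|_\infty/(2\sqrt\tau)}$, with $c$ from Lemma 6.1. Its normalizing constant is at most $\lambda^C$. Since $\gamma>1/d$, the ratio $K/\sqrt\tau$ grows like a power of $\lambda$. The lemma therefore gives

$$x_i^*\le\theta\sum_{j\in Y_k}x_j^*\,\pi(i-j)^2\le\theta\max_{j\in Y_k}x_j^*\,\pi(i-j),\qquad\theta=e^{-cK/(2\sqrt\tau)}.$$

Suppose that $b$ is regular and $T\ge p$. Working backward from $Y_p$, we find distinct points $j_1,\dots,j_p$ with

$$0<x^*_{j_k}\le\beta\tau\,\theta^{k-1}\pi(j_k-j_{k-1}),\qquad2\le k\le p.$$

By Lemma 2.4 and a sum over the points, this has probability at most

$$n\,(2d\beta^2\tau)^{p-1}\theta^{p(p-1)/2}\le n\,\theta^{(p-1)^2/2}.$$

The right side is at most $1/n$ when $p=1+\lceil C(\lambda\sqrt\tau/K)^{1/2}\rceil$. This proves Theorem 1.2(2).

## 7. Conclusion

On random grid problems satisfying Assumption 1.1, Chandrasekaran's method needs very few solves, and local monotone updating removes few of them. For fixed range, the saving is at most a constant factor outside the plane, and at most $O(\sqrt{\log\log n})$ in the plane. For $d\ge2$, a saving by a power of $\log n$ becomes possible only at ranges near $(\log n)^{1/d}$.

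The results are asymptotic and count solves, so they are consistent with the moderate gains in execution time reported in [6]. The exact order in the plane remains open, as does the corresponding question for the test problems of [6] with both lower and upper bounds.

## REFERENCES

[1] Bokanowski, O., Maroso, S., and Zidani, H., "Some convergence results for Howard's algorithm," SIAM J. Numer. Anal. 47 (2009), 3001–3026.

[2] Chandrasekaran, R., "A special case of the complementary pivot problem," Opsearch 7 (1970), 263–268.

[3] Hintermüller, M., Ito, K., and Kunisch, K., "The primal-dual active set strategy as a semismooth Newton method," SIAM J. Optim. 13 (2003), 865–888.

[4] Lawler, G.F., and Limic, V., *Random Walk: A Modern Introduction*, Cambridge University Press (2010).

[5] Levine, L., Murugan, M., Peres, Y., and Ugurcan, B.E., "The divisible sandpile at critical density," Ann. Henri Poincaré 17 (2016), 1677–1711.

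[6] Luk, F.T., and Pagano, M., "Quadratic programming with M-matrices," Report TR 79-396, Department of Computer Science, Cornell University (1979).

[7] Papadopoulos, I.P.A., and Hintermüller, M., "Mesh-dependent iteration count growth in primal-dual active set strategies," arXiv:2607.26622 (2026).

[8] Spielman, D.A., and Teng, S.-H., "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," J. ACM 51 (2004), 385–463.

[9] Sznitman, A.-S., *Brownian Motion, Obstacles and Random Media*, Springer (1998).

[10] Todd, M.J., "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems," Math. Programming 35 (1986), 173–192.

[11] Toupin, R.A., "Saint-Venant's principle," Arch. Rational Mech. Anal. 18 (1965), 83–96.
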